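# Is twice enough? What each further read buys a recurrent language model

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeating a prompt lets a recurrent language model work with less memory. Arora et al. explain this through set disjointness, where a second read can save almost all of the memory and $p$ reads save at most a further factor of about $p$. We ask what the $p$-th read is worth for retrieval in general. We answer this for all *matching tasks*, which ask whether some two of the $N$ tokens satisfy a fixed, arbitrary relation.

Our main result is that rereading has diminishing returns. If any model solves a matching task with (reads) × (state bits) $=T$, then for every $p$ a deterministic model solves it with $p$ reads and $\tilde O(T^4N^{1/p})$ bits. The exponent $1/p$ is optimal for every fixed $p$. So whatever polylogarithmic reads and state can do, two reads can do with $\tilde O(\sqrt N)$ bits, and $\Theta(\log N/\log\log N)$ reads are needed in the worst case to reach polylogarithmic state. When a match means equality over a large vocabulary, twice is enough. There we determine the memory, up to the length of a token, for every pattern of comparisons, every data order and every $p\ge2$.

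## 1 Introduction

A recurrent model must decide what to keep before it knows what it will be asked. Arora et al. [1] propose a direct remedy, JRT-Prompt, which shows the model its context twice. Their analysis concerns a prompt with two sets $A$ and $B$. Two reads decide disjointness while storing $\min(|A|,|B|)$ elements, and $p$ reads need $\Omega(\min(|A|,|B|)/p)$ bits. On this task the second read is the only one that changes the picture.

Retrieval prompts usually have more structure. They may interleave many documents and questions:

$$\underbrace{7\;\;11\;\;4}_{\textbf{Document 1}}\;\;\underbrace{9}_{\textbf{Question 1}}\;\;\underbrace{3\;\;8\;\;6}_{\textbf{Document 2}}\;\;\underbrace{8}_{\textbf{Question 2}}\;\;\rightarrow\;\;\text{match}$$

A match may also mean something other than equality, such as a large query–key inner product. *For which retrieval tasks is twice enough, and how much can a further read save on the others?*

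For unrestricted tasks there is no useful bound. Pointer chasing can need linear memory with $p$ reads and logarithmic memory with $p+1$ [6]. We show that matching tasks obey a general bound as soon as $p\geq 2$.

**Exact matches need two reads.** For any pattern of equality tests over a large vocabulary, one combinatorial quantity $\mu$ gives the memory for all $p\ge 2$. It is $\mu/p$, up to rounding and the length of a token (Theorem 1). For two sets, $\mu=\min(|A|,|B|)$.

**Other matches can need more.** For every $p$ there is a matching task that takes $O(\log N)$ bits with $p+1$ reads and $\Omega(N^{1/p}/p^2)$ bits with $p$ reads (Theorem 2).

**No matching task is worse.** We identify one obstruction to rereading, the presence of many unrelated document–question pairs. If a task has a large obstruction, the product of reads and state is large. Otherwise our algorithm, Vote-and-Prune, solves it with $p$ reads and about $N^{1/p}$ bits (Theorem 3).

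The results are theoretical. As in the general recurrent model of [1], we count the state and leave the update functions unrestricted.

## 2 Background

This section fixes the model and the tasks. Appendix A discusses earlier work and the sources of our techniques.

**Recurrent models and repeated prompts.** A prompt is a string $x\in(\Sigma\cup\{\bot\})^N$, where $N\ge2$, $|\Sigma|=c$, and $\bot$ stands for irrelevant filler. A model with *$p$ reads and $s$ bits* processes $p$ consecutive copies of $x$. Its state lies in $\{0,1\}^s$ and starts at a fixed value. Each new state is a function of the old state, the current token and the time step. The answer is a function of the last state.

A randomized model is a distribution over such models that is correct with probability at least $2/3$ on each prompt. We write $D_p$ and $R_p$ for the least state size of a deterministic and a randomized model with $p$ reads. Thus $R_p\le D_p$, and neither increases with $p$.

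**Matching tasks.** An *item* is a position together with a token of $\Sigma$. The items form a set $V=[N]\times\Sigma$ of size $n=Nc$. The items present in $x$ form the set $S(x)=\{(i,x_i):x_i\ne\bot\}$.

A *matching task* is a graph $G$ on $V$, with at least one edge, whose edges join items at different positions. The answer on $x$ is 1 if $S(x)$ contains an edge. The graph is fixed and known to the model.

Examples are set disjointness, duplicate detection, and testing whether some query–key inner product exceeds a threshold. Associative recall is the search version, when a key and its value share a token.

## 3 Understanding the role of the number of reads

### 3.1 Analysis of exact matches

Let $H$ be a graph on the positions $[N]$. Its *exact-match task* asks whether $x_i=x_j\neq\bot$ for some edge $ij$. This covers any collection of sets, in any order, with any list of pairs to test for disjointness.

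Let $\mathrm{vs}(H)$ be the vertex separation of $H$ in the prompt order. This is the maximum over $t$ of the number of positions $i\le t$ with a neighbor $j>t$. Define

$$\mu(H)=\min_{J\subseteq[N]}\big(|J|+\mathrm{vs}(H-J)\big).$$

Here $J$ is what the model memorizes on its first read, and $\mathrm{vs}(H-J)$ is what it carries forward on its second.

**Theorem 1.** *For every exact-match task with $c\ge2N^2$ and every $p\ge2$,*

$$\frac{\mu(H)}{768\,p}\;\le\;R_p\;\le\;D_p\;\le\;O\!\left(\left\lceil\frac{\mu(H)}{p}\right\rceil\log c\right).$$

The proof is in Appendix B.3. In particular $D_2=O(pR_p\log c)$ for every $p\geq 2$.

### 3.2 Consequences for data order

Repetition does not always replace a good order. Take $m$ documents of $m$ tokens, each followed by its own one-token question. Deleting fewer than $m$ positions leaves some document and its question intact, so $\mu=m$. Hence $p$ reads need $\Omega(\sqrt N/p)$ bits. With each question placed before its document, one read and $O(\log c)$ bits suffice.

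A reduction at a single cut cannot detect this. Wherever this prompt is split between two players, they solve the task by exchanging one token and one bit.

### 3.3 Beyond exact matches

**Theorem 2.** *For all integers $p\ge1$ and $b\ge2$ there is a matching task with $N=c=b^p+b^{p-1}$ such that*

$$D_{p+1}=O(\log N)\qquad\text{and}\qquad R_p\ge \frac{N^{1/p}}{100\,p^2}.$$

The proof is in Appendix B.4. The matching relation is a threshold on a query–key inner product of dimension $O(p^3\log N)$ (Remark B.6).

## 4 Vote-and-Prune: a recurrent model for every matching task

### 4.1 Preliminaries

Two distinct items *clash* if they are adjacent in $G$ or have the same position. A set is *clean* if no two of its items clash. The clean sets are exactly the sets $S(x)$ with answer 0.

**Definition.** A *lookup of size $m$* is a sequence of items $(u_1,\dots,u_m;v_1,\dots,v_m)$ such that:

1. every $u_a$ has an earlier position than every $v_b$;
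2. $\{u_1,\dots,u_m\}$ is clean;
3. $u_a$ is adjacent to $v_b$ exactly when $a=b$.

Two lookups are *separate* if no item of one clashes with an item of the other. The *recall number* $\rho(G)$ is the largest $m$ for which there are $m$ pairwise separate lookups of size $m$.

The $u_a$ are facts that a document may contain, and the $v_a$ are the questions that may follow. One large lookup defeats one read. It takes many separate lookups to defeat repetition.

### 4.2 Main result

**Theorem 3.** *For every matching task and every $p\ge1$, with $\rho=\rho(G)$,*

$$\frac{\rho}{256\,p}\;\le\;R_p\;\le\;D_p\;\le\;O\!\big((\rho^3N^{1/p}+\rho^4)\log^7 n\big).$$

*The deterministic model also returns a matching pair when one exists.*

The proof is in Appendices B.1 and B.2. All implied constants are absolute. The upper bound has three steps.

**Containers.** A small recall number gives a small family of sets, called containers, that covers the clean sets. No container holds a large lookup, so one read can search a known container for a match.

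**Voting.** During a read, the containers consistent with a short list of stored items vote on which items are plausible. The model revises the vote when it excludes an item that is present. Only a few revisions are possible.

**Pruning.** The model also makes each vote include a small subset of the earlier items. As a result, most items stay inside every vote taken after their arrival, and their later matches can be found inside one of those votes. The next read treats the remaining items in the same way. Each read divides their number by $N^{1/p}$.

### 4.3 Consequences for repeated prompts

Call a family of matching tasks *light* if $c\le N^{O(1)}$ and some randomized model solves it with polylogarithmically many reads and bits.

**Corollary 4.** *For every matching task and all $p,p'\ge1$,*

$$D_p=O\big((p'R_{p'})^4\,N^{1/p}\log^7n\big).$$

*Every light family is solved deterministically with $p$ reads and $N^{1/p}\,\mathrm{polylog}\,N$ bits. Hence $\lceil\log N/\log\log N\rceil$ reads give polylogarithmic state. The exponent $1/p$ cannot be lowered for any fixed $p$, and $o(\log N/\log\log N)$ reads do not always give polylogarithmic state.*

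*Proof.* For the upper bounds, substitute $\rho\le256p'R_{p'}$ in Theorem 3. For the lower bounds, use Theorem 2 with $b=\lfloor (N/2)^{1/p}\rfloor$, padded to length $N$ with unused positions. These tasks are light and need $\Omega(N^{1/p}/p^2)$ bits. This is superpolylogarithmic when $p=o(\log N/\log\log N)$. ∎

The filler token is essential. Without it, inequality of two strings would be a matching task with $R_1=O(1)$ and $D_p=\Omega(N/p)$.

## 5 Conclusion

The picture that [1] draws for two sets extends to every pattern of exact matches over a large vocabulary. It fails for general matches, where further reads can matter until about $\log N/\log\log N$ have been made. For light tasks, the worst-case cost of stopping after $p$ reads is $N^{1/p}$, up to polylogarithmic factors.

Three questions remain open. We do not know the corresponding bound for matches among three or more tokens, as in multi-hop recall. We do not know whether $N$ can be replaced by $D_1$ in Corollary 4. We also have not shown that a particular architecture, such as linear attention, can represent or learn Vote-and-Prune.

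---

## A Extended related work discussion

### A.1 Recall and prompt repetition

The closest work is [1], which treats repeated prompts for two sets. The recall and indexing lower bounds in [2, 3] concern one read. Repetition also helps Transformers in experiments [4, 5]. Leviathan et al. [5] report tasks on which three copies beat two, and ask when this happens. Our results address that question for bounded-memory models only.

### A.2 Communication and streaming

For two players, a function whose 1-inputs are covered by few rectangles can be computed in few rounds at a modest cost in deterministic communication [7]. Yannakakis's protocol for clique versus independent set is similar [8]. These protocols give each player unlimited memory and concern one cut. Section 3.2 shows that cheap protocols at every cut do not give a small recurrent model.

Razgon [9] characterizes ordered read-once branching programs for monotone 2-CNFs by a kind of induced matching. A lookup is such a matching, and Lemma B.1 is essentially his upper bound. We know of no earlier characterization of this class for several passes, nor a reduction in the number of passes that applies to all of it.

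The hardness of a sequence of index problems, as in Section 3.2, is known from work on parenthesis languages [10–12]. Our lower bounds extend that direct-sum idea to arbitrary interleavings and patterns, using the tools of [13]. The game in Theorem 2 is tree pointer jumping, and its lower bound is standard round elimination [14–16]. Our addition there is an encoding as a matching task that remains easy, with one more read, on every prompt.

### A.3 Sources of the algorithm

Containers originate with Kleitman and Winston [17]. Branching on a vertex that hits many copies of a subgraph follows Gartland and Lokshtanov [18], and related containers appear in [19]. Voting is the halving algorithm [20]. Lemma B.4 is a merge-and-reduce construction in the style of [21, 22]. Pruning by a sample is used for selection and linear programming [21, 23, 24].

## B Theoretical results

**Notation.** We write $\mathrm{pos}(u)$ for the position of an item and $S=S(x)$. For $X\subseteq V$, the sets $X_{\le t}$ and $X_{>t}$ are its restrictions by position. Information is measured in bits. A set *contains* a lookup if it contains all of its items.

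### B.1 Upper bound for matching tasks

Throughout this subsection, $m=\rho(G)+1$.

#### B.1.1 Searching a known set

**Lemma B.1.** *Suppose $C\subseteq V$ contains no lookup of size $\ell$. Then one read, holding at most $\ell$ items, finds an edge in $S\cap C$ if there is one.*

*Proof.* After position $t$, hold a set $Q\subseteq(S\cap C)_{\le t}$ that has the same neighbors in $C_{>t}$ as all of $(S\cap C)_{\le t}$, and is inclusion-minimal with this property. When an item of $C$ arrives, report an edge if it has a neighbor in $Q$. Otherwise add it to $Q$. At every position, discard redundant members. This preserves the invariant and detects the first edge to be completed.

Until an edge is reported, $Q$ is clean. By minimality, each member of $Q$ has a neighbor in $C_{>t}$ that no other member has. These pairs form a lookup in $C$, so $|Q|<\ell$. ∎

#### B.1.2 Containers and votes

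**Lemma B.2.** *There is a family $\mathcal W$ of subsets of $V$, with $\log|\mathcal W|=O(m^3\log^2n)$, such that every clean set lies in a member and no member contains a lookup of size $m$.*

*Proof.* For $W\subseteq V$, let $\mathcal L(W)$ be the set of lookups of size $m$ in $W$. Suppose it is nonempty, and take a maximal pairwise separate subfamily. This has fewer than $m$ members, hence fewer than $2m^2$ items.

Every lookup in $\mathcal L(W)$ has an item that clashes with one of these items. For a lookup outside the subfamily this follows from maximality. For a member it holds because $u_1$ clashes with $v_1$. So some item $w(W)\in W$ clashes with an item of at least a $1/(2m^2)$ fraction of $\mathcal L(W)$. Fix such an item for each $W$.

Given a clean set $X$, start from $W=V$. While $\mathcal L(W)\neq\emptyset$, do the following:

- If $w(W)\in X$, delete from $W$ all items that clash with $w(W)$.
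- Otherwise, delete $w(W)$.

Both steps preserve $X\subseteq W$ and shrink $W$, so there are at most $n$ steps. Suppose $k\geq1$ steps are of the first kind. Just before the last of them,

$$1\le|\mathcal L(W)|\le n^{2m}\big(1-\tfrac1{2m^2}\big)^{k-1}.$$

Hence $k\le4m^3\ln n+1$. The final $W$ is determined by the indices of these steps. So there are at most $(n+1)^{4m^3\ln n+1}$ final sets, and we take them as $\mathcal W$. ∎

For $F\subseteq V$, let $\mathcal W(F)=\{W\in\mathcal W:F\subseteq W\}$. If this is nonempty, the *vote* $C(F)$ is the set of items lying in at least two thirds of its members. Note that $F\subseteq C(F)$.

**Lemma B.3.**

1. *If $\mathcal W(F)=\emptyset$, then $F$ is not clean.*
2. *If $w\notin C(F)$, then $|\mathcal W(F\cup\{w\})|<\frac23|\mathcal W(F)|$.*
3. *$C(F)$ contains no lookup of size $3m$.*

*Proof.* The first two parts follow from the definitions and Lemma B.2. For the third, suppose $C(F)$ contains such a lookup. Each of its $3m$ pairs $\{u_a,v_a\}$ lies in at least a third of the members of $\mathcal W(F)$. So some member contains $m$ of the pairs. These form a lookup of size $m$, a contradiction. ∎

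#### B.1.3 Keeping a representative subset

**Lemma B.4.** *Let $\mathcal Z$ be a nonempty family of subsets of $V$, let $\kappa=1+\ln|\mathcal Z|$, and let $\lambda\ge1$. There is a deterministic procedure, the* net, *with the following properties. It is fed at most $N$ distinct items one at a time, holds $O(\lambda\kappa\log^3N)$ of them, and never regains a dropped item. If $Z\in\mathcal Z$ contains no item held at the end, then $Z$ contains at most a $1/\lambda$ fraction of the items fed.*

*Proof.* Put $L=\lfloor\log_2N\rfloor+1$ and $g=\lceil L^2\kappa\lambda\rceil$. We claim that every set $B$ of $2g$ items has a subset $B'$ of size $g$ with

$$2|B'\cap Z|\ge\big(1-\tfrac1{2L}\big)|B\cap Z|-L\kappa\qquad\text{for all }Z\in\mathcal Z.\tag{1}$$

Pair up the items and keep a random one from each pair. With $y=|B\cap Z|$, the quantity $2|B'\cap Z|-y$ is a sum of at most $y$ independent signs. By Hoeffding's inequality, it is below $-\sqrt{2\kappa y}$ with probability at most $e^{-\kappa}$. A union bound and the inequality $\sqrt{2\kappa y}\le y/(2L)+L\kappa$ prove the claim. Fix one $B'$ for each $B$.

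The net has buffers $0,1,\dots,L$, and new items enter buffer 0. When buffer $i$ holds a set $B$ of $2g$ items, it passes $B'$ to buffer $i+1$ and drops the rest. If $\tau$ items are fed, buffer $i$ receives at most $\tau/2^i$ items and is halved at most $\tau/(2^{i+1}g)$ times. In particular, buffer $L$ stays empty, and at most $2gL$ items are held.

Suppose no item held at the end lies in $Z$. Let $a_i$ be $2^i$ times the number of items of $Z$ that ever enter buffer $i$. Each of these items takes part in a halving of that buffer. Summing (1) over those halvings gives

$$a_{i+1}\ge\big(1-\tfrac1{2L}\big)a_i-\frac{L\kappa\tau}{2g}.$$

Therefore $0=a_L\ge a_0/2-L^2\kappa\tau/(2g)$, so $a_0\le\tau/\lambda$. ∎

#### B.1.4 The model

Let $K=\lfloor\log_{3/2}|\mathcal W|\rfloor+1=O(m^3\log^2n)$. A *log* is a list of at most $K$ items, each stamped with a time in $[N]$, that all lie in some common member of $\mathcal W$.

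For a log, let $F_t$ be its items with stamp at most $t$, and put $C_t=C(F_t)$. The set of items that the log *misses* is

$$Z=\{u\in V:\ u\notin C_t\text{ for some }t\in[N]\text{ with }t\ge\mathrm{pos}(u)\}.$$

Let $\mathcal Z$ be the family of these sets over all logs. Then $|\mathcal Z|\le(nN+1)^K$, so $\kappa=O(K\log n)$. Both $\mathcal W$ and $\mathcal Z$ depend only on $G$, so they belong to the update functions and take no state.

We use the net for $\mathcal Z$ with $\lambda=N^{1/p}$. Let $Z_r$ be the set missed by the log of read $r$. The model keeps all its logs, so it can test membership in $Z_r$ on later reads.

> **Algorithm 1: Vote-and-Prune**
>
> **Reads $r=1,\dots,p-1$.** Start with an empty net and an empty log, and let $F$ denote the items of this log. When an item $w$ arrives at position $t$:
>
> 1. If $w\in Z_1\cap\dots\cap Z_{r-1}$, feed $w$ to the net.
> 2. While $w$ or some held item lies outside $C(F)$, add one such item to the log with stamp $t$. If $\mathcal W(F)$ becomes empty, return an edge in $F$.
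>
> **Read $p$.** Do the following in parallel:
>
> 3. Store each arriving item that lies in $Z_1\cap\dots\cap Z_{p-1}$, and compare it with all later items.
> 4. For each distinct vote $C_t$ of each log, run the search of Lemma B.1.
>
> Return an edge if one is found, and answer 0 otherwise.

An empty intersection means $V$.

*Proof of the upper bound in Theorem 3.* We may assume $p\le\lceil\log_2N\rceil$. At that value $N^{1/p}\le2$, and extra reads can be ignored.

*The logs are short.* By Lemma B.3(2), step 2 adds at most $K$ items during a read. If $\mathcal W(F)$ becomes empty, then $F$ is not clean. Since $F\subseteq S$, it then contains an edge, and the returned answer is correct. Assume from now on that this does not happen.

*Each read prunes.* Let $U_r=S\cap Z_1\cap\dots\cap Z_r$, with $U_0=S$. Read $r$ feeds exactly $U_{r-1}$ to the net. By step 2, the vote $C_t$ contains the item at position $t$, if any, and all items held after position $t$.

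An item held at the end of the read has been held since its arrival, so it is not in $Z_r$. Lemma B.4 gives $|U_r|\le|U_{r-1}|/\lambda$. Hence

$$|U_{p-1}|\le N/\lambda^{p-1}=\lambda.$$

*A match is found if one exists.* Let $uv$ be an edge in $S$ with $\mathrm{pos}(u)<\mathrm{pos}(v)=t$. If $u\in U_{p-1}$, step 3 finds it. Otherwise $u\notin Z_r$ for some $r$, so $u$ lies in the vote $C_t$ of read $r$. That vote also contains $v$, so step 4 finds an edge.

*State size.* An item or a stamp takes $O(\log n)$ bits.

- The logs hold at most $pK$ items.
- The net holds $O(\lambda K\log^4n)$ items.
- Step 3 holds at most $\lambda$ items.
- Step 4 runs at most $p(K+1)$ searches. Each holds at most $3m$ items, by Lemmas B.1 and B.3(3).

The total is $O(\lambda m^3\log^7n+m^4\log^4n)$ bits, and $m\le2\rho$. ∎

### B.2 Lower bound for matching tasks

#### B.2.1 Information needed to notice one pair

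The Hellinger distance is defined by $h^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$. It is a metric, and total variation distance is at most $\sqrt2\,h$. We use two facts from [13].

- **(H1)** If $B$ is a uniform bit and $\Pi$ has law $P_b$ given $B=b$, then $h^2(P_0,P_1)\le I(B;\Pi)$.
- **(H2)** If $P_{\alpha\beta}$ is the law of the transcript of a two-player private-coin protocol on inputs $\alpha,\beta\in\{0,1\}$, then $h(P_{00},P_{11})=h(P_{01},P_{10})$.

We also use the standard fact that $I(X;\Pi\mid Z)\le I(X;\Pi\mid Y,Z)$ when $X$ and $Y$ are independent given $Z$.

Fix a randomized model with $p$ reads and $s$ bits, and let $\theta$ be its randomness. Let $\sigma_t$ list the $p$ states reached after position $t$ of each read, and put $\Pi_t=(\sigma_t,\sigma_N)$. The answer is determined by $\theta$ and $\sigma_N$. Each read starts in the state where the previous one ended, so

$$\sigma_t\text{ is determined by }\theta,\ \sigma_N\text{ and }x_1,\dots,x_t.\tag{2}$$

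**Lemma B.5.** *Fix $t$. Let $\omega$ be a random variable that determines $\theta$ and two items $u,v$ with $\mathrm{pos}(u)\le t<\mathrm{pos}(v)$. Suppose the tokens at all other positions are drawn independently of one another given $\omega$.*

*For $\alpha,\beta\in\{0,1\}$, complete the prompt by including $u$ if $\alpha=1$ and $v$ if $\beta=1$, with $\bot$ in place of an omitted item. Let $P_{\alpha\beta}$ be the law of $\Pi_t$ given $\omega$. If the overall probability of answer 1 is at least $1/4$ larger under $(1,1)$ than under $(0,0)$, then*

$$\mathbb E_\omega\, h^2(P_{00},P_{10})+\mathbb E_\omega\, h^2(P_{00},P_{01})\ge\tfrac1{64}.$$

*Proof.* The expected total variation distance between $P_{00}$ and $P_{11}$ is at least $1/4$. By Jensen's inequality, $\mathbb E\,h^2(P_{00},P_{11})\ge1/32$.

For fixed $\omega$, the variable $\Pi_t$ is the transcript of a private-coin protocol. Alice holds $\alpha$ and samples the other tokens up to $t$. Bob holds $\beta$ and samples the other tokens after $t$. They run the model by passing its state. By (H2) and the triangle inequality,

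$$h^2(P_{00},P_{11})=h^2(P_{10},P_{01})\le2h^2(P_{00},P_{10})+2h^2(P_{00},P_{01}).$$

Taking expectations finishes the proof. ∎

#### B.2.2 Separate lookups

*Proof of the lower bound in Theorem 3.* Take pairwise separate lookups $(u^k_1,\dots,u^k_\rho;v^k_1,\dots,v^k_\rho)$ for $k\in[\rho]$. They occupy disjoint sets of positions. Indeed, distinct items at one position clash, and a shared item would clash with its partner.

Draw independent uniform $X_k\in\{0,1\}^\rho$, $A_k\in[\rho]$ and $B_k\in\{0,1\}$. The prompt includes $u^k_a$ if $X_k[a]=1$. It includes the question $v^k_{A_k}$ if $B_k=1$ and $X_k[A_k]=0$. All other positions hold $\bot$.

Fix $k$. Let $t$ be the last position of any $u^k_a$, and put $Y=X_k[A_k]$. Apply Lemma B.5 with

$$\omega=(\theta,A,(X_{k'})_{k'\ne k}),\qquad u=u^k_{A_k},\qquad v=v^k_{A_k}.$$

Given $\omega$, each other token is constant or depends on its own independent bit. The correct answer is always 1 under $(1,1)$ and always 0 under $(0,0)$. So the lemma applies, and we bound its two terms.

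*The document term.* Given $B_k=0$, the prompt does not depend on $A_k$. Let $\omega'$ be $\omega$ without $A_k$. By (H1) and the independence of the bits of $X_k$,

$$\mathbb E\,h^2(P_{00},P_{10})\le I(Y;\Pi_t\mid\omega,B_k=0)=\frac1\rho\sum_aI(X_k[a];\Pi_t\mid\omega',B_k=0)\le\frac{2ps}\rho.$$

*The question term.* The bit $Y$ is uniform and independent of $\omega$. By (H1),

$$\mathbb E\,h^2(P_{00},P_{01})\le I(B_k;\Pi_t\mid\omega,Y=0)\le2I(B_k;\Pi_t\mid\omega,Y)\le2I(B_k;\Pi_t\mid\theta,A,X).$$

Now fix $(\theta,A,X)$, and order the lookups by the positions of their questions $v^k_{A_k}$. Let $B_{\prec k}$ be the bits that precede $B_k$ in this order. They determine $x_1,\dots,x_t$. By (2),

$$I(B_k;\Pi_t)\le I(B_k;\sigma_N,B_{\prec k})=I(B_k;\sigma_N\mid B_{\prec k}).$$

By the chain rule, the right side sums over $k$ to at most $ps$. So the question term is at most $2ps/\rho$ on average over $k$.

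Averaging Lemma B.5 over $k$ gives $1/64\le4ps/\rho$. ∎

### B.3 Exact matches

*Proof of Theorem 1.*

*Upper bound.* Take an optimal $J$ and put $w=\mathrm{vs}(H-J)$. Split $J$ into $p-1$ groups of nearly equal size. Record the tokens of group $r$ during read $r$, and compare them with all their neighbors during read $r+1$. This checks every edge that meets $J$.

For each position $i$ with a later neighbor in $H-J$, form the interval $[i,j)$, where $j$ is its last neighbor there. No point lies in more than $w$ intervals. So they can be colored with $w$ colors such that intervals of one color are disjoint. Assign at most $\lceil w/p\rceil$ colors to each read. During that read, hold $x_i$ throughout each assigned interval and compare it with its neighbors. This checks the remaining edges.

The state consists of one answer bit and at most $2\lceil|J|/(p-1)\rceil+\lceil w/p\rceil$ tokens.

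*Lower bound.* Draw independent uniform $A_i\in\Sigma$ and $B_i\in\{0,1\}$. Put $x_i=A_i$ if $B_i=1$, and $x_i=\bot$ otherwise. Define

$$\varphi_t(i)=I(x_i;\Pi_t\mid\theta,x_{>i}),\qquad\psi(j)=I(x_j;\sigma_N\mid\theta,x_{<j}).$$

The chain rule gives $\sum_i\varphi_t(i)\le2ps$ for each $t$, and $\sum_j\psi(j)\le ps$.

Let $ij$ be an edge with $i\le t<j$. Apply Lemma B.5 with $\omega=(\theta,a)$ for a uniform $a\in\Sigma$, and with $u=(i,a)$ and $v=(j,a)$. The other positions contain a match with probability at most $N^2/(8c)\le1/16$. So the gap in the probability of answer 1 is at least $1/3-1/16>1/4$.

By (H1), and since $\Pi_t$ depends on $(A_i,B_i)$ only through $x_i$,

$$\mathbb E\,h^2(P_{00},P_{10})\le I(B_i;\Pi_t\mid\theta,A_i,x_j=\bot)\le I(x_i;\Pi_t\mid\theta,x_j=\bot)\le2I(x_i;\Pi_t\mid\theta,x_j)\le2\varphi_t(i).$$

In the same way, using (2) for the last step,

$$\mathbb E\,h^2(P_{00},P_{01})\le2I(x_j;\Pi_t\mid\theta,x_i)\le2I(x_j;\Pi_t\mid\theta,x_{<j})=2\psi(j).$$

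Thus $\varphi_t(i)+\psi(j)\ge1/128$.

Let $J=\{j:\psi(j)\ge1/256\}$, so $|J|\le256ps$. If $i\le t$ has a neighbor $j>t$ outside $J$, then $\varphi_t(i)>1/256$. For each $t$, at most $512ps$ positions satisfy this. Hence $\mu(H)\le768ps$. ∎

### B.4 Tasks that need one more read

*Proof of Theorem 2.*

*The task.* A *play* is a sequence $(q_1,d_1,q_2,\dots,d_{p-1},q_p)\in[b]^{2p-1}$. It is specified by $q\in[b]^p$ and $d\in[b]^{p-1}$. The vocabulary is the disjoint union of $[b]^p$ and $[b]^{p-1}$.

Label the first $b^p$ positions by the tuples $q$ and the last $b^{p-1}$ positions by the tuples $d$, both in lexicographic order. A *document item* is a token $d$ at a position $q$. A *question item* is a token $q$ at a position $d$. Each names a play. All other items are isolated, and the model ignores them.

Join two items at different positions in these cases:

- **(E1)** They are a document item and a question item that name the same play.
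- **(E2)** They are document items whose plays first differ at some $d_i$.
- **(E3)** They are question items whose plays first differ at some $q_i$.

*Upper bound.* Case (E2) holds exactly when $q_{\le i}=q'_{\le i}$ and $d_{\le i}\ne d'_{\le i}$ for some $i$. Positions with a common $q_{\le i}$ are consecutive. So if an (E2) edge is present, one joins two successive document items of the prompt. The same holds for (E3), where the condition is $d_{<i}=d'_{<i}$ and $q_{\le i}\ne q'_{\le i}$. The first read detects both kinds by remembering the previous item.

Suppose neither kind is present. The model grows a prefix $\pi$ of a play, starting with the empty prefix. Read $r\le p$ has two steps:

1. If $r\ge2$, find a document item whose play extends $\pi$, and append its $d_{r-1}$.
2. Find a question item whose play extends $\pi$, and append its $q_r$.

In each step all eligible items agree on the appended symbol. So any play named on both sides extends $\pi$, and the answer is 0 if a step finds no item. Otherwise, after read $p$, the prefix is a full play named by a question item. Read $p+1$ checks whether a document item names it. The state has $O(p\log b)=O(\log N)$ bits.

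*A communication game.* Define games $T_k$ between a *mover* and a *waiting player*. In $T_1$ the mover holds a bit, which is the value of the game. The game $T_k$ consists of $b$ copies of $T_{k-1}$, with the roles exchanged, and an index $a\in[b]$ held by the mover. Its value is that of copy $a$. All indices and bits are independent and uniform.

Let $\varepsilon=\sqrt{s\ln2/(2b)}$. Consider protocols for $T_k$ with $k-1$ alternating messages of $s$ bits. The waiting player speaks first, and the player who does not hold the bits answers. We claim that the success probability is at most $1/2+(k-1)\varepsilon$.

For $k=1$ this is clear. For $k>1$, we may assume that the protocol is deterministic. Let the waiting player hold $X=(X_1,\dots,X_b)$, and let the mover hold $a$ and $Y=(Y_1,\dots,Y_b)$. The first message $M$ satisfies $\sum_aI(X_a;M)\le s$. By Pinsker's and Jensen's inequalities, the law of $(X_a,M)$ is within total variation distance $\varepsilon$ of the product of its marginals, on average over $a$.

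Given an instance $(X^*,Y^*)$ of $T_{k-1}$, the players publicly draw a uniform $a$, and draw $M$ from its marginal. The holder of $X^*$ sets $X_a=X^*$ and samples the rest of $X$ conditionally on $(X_a,M)$, arbitrarily if that pair is impossible. The other player sets $Y_a=Y^*$ and samples the rest of $Y$ uniformly.

The law of $(a,M,X,Y)$ is within $\varepsilon$ of its law in the original protocol. Running the remaining $k-2$ messages therefore solves $T_{k-1}$, with its waiting player speaking first, and loses at most $\varepsilon$ in success probability. The claim follows by induction.

*Lower bound.* In $T_{2p}$, call the mover Bob and the waiting player Alice. Bob's input chooses each $q_i$ from the play so far. Alice's input chooses each $d_i$ from the play so far, and assigns a bit to each full play.

For each $q$, Alice computes her replies $d$ to the moves $q$. She writes $d$ at position $q$ if that play has bit 1, and writes $\bot$ otherwise. For each $d$, Bob computes his moves $q$ against the replies $d$, and writes $q$ at position $d$.

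This prompt has no (E2) or (E3) edge. A play named on both sides follows both players' choices, so the answer equals the value of the game. A model with $p$ reads and $s$ bits gives a protocol with $2p-1$ messages, in which Alice starts and Bob answers. Thus $(2p-1)\varepsilon\ge1/6$, which gives $s\ge b/(50p^2)$. Finally, $N\le2b^p$ implies $b\ge N^{1/p}/2$. ∎

**Remark B.6.** Two plays first differ at a given move exactly when their prefixes agree before it and do not agree through it. So, for items at different positions, the edge indicator is a signed sum of $O(p)$ equality tests, each restricted by item type. Normalized random sign vectors of dimension $O(p^2\log N)$, as in the randomized kernels of [1], approximate each test by an inner product to within a small constant times $1/p$. Concatenate these vectors, using zero for the wrong item type and putting the signs on the query side. Adjacency is then a threshold on one inner product of dimension $O(p^3\log N)$.
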